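\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\S}{\mathbb{S}}
\renewcommand{\v}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\comb}{\mathrm{COMB}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp efficiency bounds for COMB and other fixed strategies in prediction with expert advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
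In prediction with six or more experts, no adversary that splits the ranked experts by a fixed pattern is optimal at every state. We ask how much longer such an adversary must play in order to catch up with the optimal one. In the continuum limit, we prove that the COMB strategy with $9/8$ times as many rounds forces at least the minimax regret, from every state and for every number $n$ of experts. The constant $9/8$ is sharp. Without the extra rounds, the fraction of the optimal additional regret that COMB obtains from its worst state is $n^{-1/6+o(1)}$. COMB is not the most efficient pattern, since one of period five needs at most $11/10$ times as many rounds. If a bounded factor may be lost in the additional regret, then the best constant among patterns with a density is exactly $(2+\sqrt5)/4$, and it is attained only at the golden density $(3-\sqrt5)/2$.
\end{abstract}

\section{Introduction}

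This paper studies what the adversary gives up, in prediction with expert advice, by following a simple fixed rule. In each round of the game a player selects one of $n\geq2$ experts, and an adversary simultaneously selects the experts who gain in that round. Both may randomize. The state is the vector $x\in\R^n$ of the player's regrets to the experts. When the game stops, the player pays
\[g(x)=\max\{x_1,\dots,x_n\}.\]

Suppose that gains have size $h$ and that the game stops with probability $h^2$ in each round. Drenska and Kohn \cite{DK} proved that, as $h\to0$, the value converges to the viscosity solution with linear growth of
\begin{equation}\label{eq:pde}
u-\frac12\max_{\v\in\{0,1\}^n}\v^T\nabla^2u\,\v=g\quad\text{on }\R^n.
\end{equation}
Thus $u(x)-g(x)$ is the additional regret that the best adversary can force from $x$. A direction $\v$ stands for the move that advances either the experts in $\v$ or those in $\one-\v$, according to a fair coin. The simplest adversaries rank the experts and always use the same direction in rank order. The best known of these is COMB, $\v=(1,0,1,0,\dots)$.

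Calder, Drenska and Mosaphir \cite{CDM} solved \eqref{eq:pde} numerically for $n\leq10$, and scored each direction by the fraction of the maximum in \eqref{eq:pde} that it attains. Their aim was to find the directions whose score is always one. Their experiments also show that some directions which fail this test keep a score close to one throughout the unit box. This suggests a question. Is a fixed direction nearly optimal for all $n$ and at all states, and if so, which direction is best? We measure near optimality by the number of extra rounds that the direction needs in order to match the optimal adversary.

\subsection{Background}

Gravin, Peres and Sivan \cite{GPS} solved the game for three experts and conjectured that COMB is asymptotically optimal for every $n$. This is true for $n=4$ \cite{BEZ}. Evidence against it for larger $n$ was given in \cite{Chase,CDM}, and the conjectures of \cite{CDM} have since been proved. For $n=5$ the direction $(1,0,1,0,0)$ is optimal at every state and COMB is not \cite{CD5,BEK}. For $n\geq6$ no direction is optimal at every state \cite{CD6}. These results do not bound the loss of a fixed direction uniformly in $n$.

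The closest quantitative work is that of Kobzar, Kohn and Wang \cite{KKW,KKW2}, whose method of potentials we follow. They bound the regret forced by COMB from below by a solution of the heat equation. They bound the minimax regret from above by the solution with twice the diffusivity. It follows that COMB matches the optimal adversary if it is given twice as many rounds. We know of no better bound that holds for all $n$ and all states. They also show that, when all experts start tied, COMB is optimal to leading order as $n\to\infty$.

Our examples are states at which one expert leads and the rest are tied. States with a single leader are also central to \cite{CD6}, where the asymptotics of $u$ are found as the lead tends to infinity with $n$ fixed. We need leads proportional to $\log n$. The idea of comparing a simple rule with an optimal one by granting it extra time is familiar from online scheduling \cite{KP}.

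\subsection{Main results}\label{sec:main}

A \emph{rank strategy} is a binary sequence $\v=(v_1,v_2,\dots)$. In the game with $n$ experts we use its first $n$ entries. Since $\v$ and $\one-\v$ describe the same move, we always take $v_1=1$. We set $s_k=v_1+\dots+v_k$, and say that $\v$ has \emph{density} $\rho$ if $s_k/k\to\rho$.

Let $\S_n=\{x\in\R^n:x_1\geq\dots\geq x_n\}$, and let $\pi:\R^n\to\S_n$ sort the coordinates. With independent fair signs $\xi_k$, define
\begin{equation}\label{eq:chain}
X_0=\pi(x),\qquad X_{k+1}=\pi(X_k+h\xi_k\v).
\end{equation}
When the adversary uses $\v$, every expert gains $h/2$ per round on average, and so does every player. The ranked regret vector therefore differs from $X_k$ by a multiple of $\one$ with mean zero. Hence the expected payoff after $k$ rounds is $\E g(X_k)$, whatever the player does.

For $\lambda>0$, let $N$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $\lambda/h^2$. We define
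\[u^\v_{\lambda,h}(x)=\E g(X_N),\qquad u^\v_\lambda(x)=\liminf_{h\to0}u^\v_{\lambda,h}(x).\]
This is the regret forced by $\v$ in a game that lasts $\lambda$ times as long as the one behind \eqref{eq:pde}. The function $w=u^\v_{\lambda,h}$ is permutation invariant and satisfies
\begin{equation}\label{eq:scheme}
w(x)-\frac\lambda2\nabla_h^2w(x,\v)=g(x)\quad\text{for }x\in\S_n,
\end{equation}
where $\nabla^2_hw(x,\v)=h^{-2}(w(x+h\v)-2w(x)+w(x-h\v))$. For $\lambda=1$ this is the scheme of \cite{CDM} with its stencil reduced to one direction.

\begin{definition}
The \emph{horizon factor} $\Lambda(\v)$ is the infimum of all $\lambda$ such that $u\leq u^\v_\lambda$ on $\R^n$ for every $n\geq2$. The \emph{weak horizon factor} $\Lambda_0(\v)$ is the infimum of all $\lambda$ for which there is a constant $C$ such that $u-g\leq C(u^\v_\lambda-g)$ on $\R^n$ for every $n\geq2$.
\end{definition}

Clearly $\Lambda_0\leq\Lambda$. The optimality score of \cite{CDM} is at least $1/\lambda$ exactly where the solution of the full scheme is a subsolution of \eqref{eq:scheme}. One may therefore view $1/\Lambda$ as a version of the minimum score that takes the whole game into account.

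\begin{theorem}\label{thm:comb}
For every $n\geq2$ we have $u\leq u^{\comb}_{9/8}$ on $\R^n$. The constant is sharp, and in fact
\[\Lambda(\comb)=\Lambda_0(\comb)=\frac98.\]
\end{theorem}

By scaling, $u^\v_\lambda(0)=\sqrt\lambda\,u^\v_1(0)$. So from a tied start, and with no extra rounds, COMB forces at least $\sqrt{8/9}>94\%$ of the minimax regret for every $n$. From other states the extra rounds matter a great deal.

\begin{theorem}\label{thm:equal}
As $n\to\infty$,
\[\inf_{x\in\R^n}\frac{u^{\comb}_1(x)-g(x)}{u(x)-g(x)}=n^{-1/6+o(1)}.\]
\end{theorem}

Theorem \ref{thm:comb} is a special case of a result for combs with any spacing of the teeth. For $0<\rho\leq\frac12$, let $\v^\rho$ be the rank strategy with
\[s_k=1+\lfloor\rho(k-1)\rfloor.\]
It has density $\rho$, and $\v^{1/2}$ is COMB. Define
\begin{equation}\label{eq:critical}
\lambda_*(\rho)=\max\left\{\frac1{4\rho(1-\rho)},\ \frac{(2-\rho)^2}{4(1-\rho)}\right\},\qquad\lambda_*(0)=\lambda_*(1)=\infty.
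\end{equation}

\begin{theorem}\label{thm:main}
The following hold.
\begin{enumerate}
\item[\rm(i)] Let $0<\rho\leq\frac12$ and $\v=\v^\rho$. There is $C_\rho\geq1$ such that, for every $n\geq2$,
\[u-g\leq C_\rho\big(u^\v_{\lambda_*(\rho)}-g\big)\quad\text{and}\quad u\leq u^\v_{C_\rho^2\lambda_*(\rho)}\quad\text{on }\R^n.\]
We may take $C_\rho=1$ if $1/\rho$ is an integer, and $C_{2/5}=1.0155$.
\item[\rm(ii)] Let $\v$ be any rank strategy with density $\rho\in[0,1]$, and let $\lambda<\lambda_*(\rho)$. There are $c,D>0$ such that, for all large $n$,
\[u^\v_\lambda(x)-g(x)\leq n^{-c}\big(u(x)-g(x)\big)\quad\text{at }x=(D\log n,0,\dots,0).\]
\end{enumerate}
In particular, $\Lambda_0(\v^\rho)=\lambda_*(\rho)$ for $0<\rho\leq\frac12$.
\end{theorem}

The two terms in \eqref{eq:critical} reflect competing demands. The adversary wants to spread out a large group of tied experts quickly, which calls for density $\frac12$. It also wants to move that group against a distant leader, which calls for a small density. The first term decreases on $(0,\frac12]$ and the second increases on $(0,1)$. They agree at
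\[\rho_*=\frac{3-\sqrt5}2=0.381\ldots,\]
the inverse square of the golden ratio. Since also $1.0155^2<33/32$, we obtain the following.

\begin{corollary}\label{cor:golden}
Every rank strategy with a density satisfies
\[\Lambda(\v)\geq\Lambda_0(\v)\geq\frac{2+\sqrt5}4=1.059\ldots.\]
The second inequality is an equality for $\v^{\rho_*}=(1,0,0,1,0,0,1,0,1,\dots)$, and is strict at every other density. The strategy $\v^{2/5}$, which repeats the block $(1,0,0,1,0)$, satisfies
\[\frac{16}{15}\leq\Lambda(\v^{2/5})\leq\frac{11}{10}<\Lambda(\comb).\]
\end{corollary}

\noindent{\bf Open Problem}: Determine the infimum of $\Lambda$ over rank strategies with a density. By Corollary \ref{cor:golden} it lies between $1.059$ and $1.1$.

\begin{remark}
We note the limits of these results. They concern $h\to0$ with $n$ fixed, and all of them remain true if $u^\v_\lambda$ is defined by a $\limsup$. The constants are sharp as bounds over all states, and we do not claim that they are sharp at the origin. Theorem \ref{thm:main} (ii) covers every periodic pattern, but it says nothing about sequences without a density.
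\end{remark}

\subsection{Outline}

Section \ref{sec:general} gives an upper bound for $u$ and a verification lemma for an arbitrary rank strategy. In Section \ref{sec:combs} we construct the barriers that prove Theorem \ref{thm:main} (i). In Section \ref{sec:sharp} we prove Theorem \ref{thm:main} (ii) and Theorem \ref{thm:equal}. Appendix \ref{sec:gauss} contains the facts about the normal distribution that we use.

\section{Analysis of a general rank strategy}\label{sec:general}

We write $\partial_\v=\v\cdot\nabla$, and $\Delta_d$ for the probability simplex in $\R^d$. We use the following comparison principle \cite[Section 2.3]{CDM}, \cite{CIL}: a continuous viscosity subsolution of \eqref{eq:pde} lies below a continuous viscosity supersolution, provided that both have at most linear growth.

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric function is $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. It satisfies
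\begin{equation}\label{eq:I}
I(p)=I(1-p),\qquad I'=-\Phi^{-1},\qquad I''=-1/I.
\end{equation}
Thus $I$ is concave and subadditive, increases on $[0,\frac12]$, and is at most $1/\sqrt{2\pi}$.

\subsection{Regularized maxima}

Our barriers are built from functions of the following standard form.

\begin{lemma}\label{lem:hessian}
Let $d\geq2$. Let $f_1,\dots,f_d$ be continuous on $[0,1]$ and smooth on $(0,1)$, with $f_i''<0$ and $f_i'(0+)=\infty$. Define
\[M(y)=\max_{p\in\Delta_d}\Big\{p\cdot y+\sum_if_i(p_i)\Big\}.\]
Then $M$ is smooth, the unique maximizer is $p=\nabla M(y)$, its entries are positive, and $y_i+f_i'(p_i)$ is independent of $i$. For $\v\in\{0,1\}^d$, put $m_i=-1/f_i''(p_i)$ and $a=m\cdot\v/|m|_1$. Then
\begin{equation}\label{eq:hessian}
\partial_\v p_i=m_i(v_i-a),\qquad\partial_\v^2M=a(1-a)|m|_1=\min_{c\in\R}\sum_im_i(v_i-c)^2.
\end{equation}
\end{lemma}

\begin{proof}
Strict concavity gives uniqueness, and $f_i'(0+)=\infty$ gives positivity. So $p$ and a multiplier $c$ are determined by $y_i+f_i'(p_i)=c$ and $\sum_ip_i=1$. By the implicit function theorem they are smooth in $y$, and in any parameter on which the $f_i$ depend smoothly. The envelope theorem gives $\nabla M=p$. Differentiating the equations gives $\partial_\v p_i=m_i(v_i-\partial_\v c)$, and summing over $i$ gives $\partial_\v c=a$. Finally, $\partial^2_\v M=\sum_iv_i\partial_\v p_i$.
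\end{proof}

We bound $u$ from above in terms of
\begin{equation}\label{eq:U}
U(x,t)=\max_{p\in\Delta_n}\Big\{p\cdot x+\frac{\sqrt t}2\sum_{i=1}^nI(p_i)\Big\}.
\end{equation}
This is the dual form of the classical bound \cite{LR,MN} for the expected maximum of arbitrarily dependent normal variables with means $x_i$ and variance $t/4$. The use of $I$ as a potential in repeated games goes back to Mertens and Zamir \cite{MZ}.

\begin{lemma}\label{lem:upper}
We have $u(x)\leq\int_0^\infty e^{-t}U(x,t)\,dt$. Moreover, for $C\geq1$,
\begin{equation}\label{eq:scaling}
U(x,C^2t)-g(x)\geq C\big(U(x,t)-g(x)\big).
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lem:hessian} applies with $m_i=2I(p_i)/\sqrt t$. For every $\v\in\{0,1\}^n$ it gives
\[\partial_tU=\tfrac18|m|_1\geq\tfrac12a(1-a)|m|_1=\tfrac12\partial_\v^2U.\]
The second derivatives of $U$ in $x$ are $O(t^{-1/2})$, so $\bar u=\int_0^\infty e^{-t}U\,dt$ is $C^2$. Integration by parts gives $\bar u-g=\int_0^\infty e^{-t}\partial_tU\,dt\geq\frac12\partial_\v^2\bar u$. Hence $\bar u$ is a supersolution of \eqref{eq:pde}, and $u\leq\bar u$. Inequality \eqref{eq:scaling} holds because $U$ is convex in $\sqrt t$ and $U(x,0)=g(x)$.
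\end{proof}

\subsection{A verification lemma}

\begin{definition}\label{def:barrier}
A function $\Theta:\R^n\times[0,\infty)\to\R$ is a \emph{barrier for $\v$} if the following hold.
\begin{enumerate}
\item[(a)] It is convex and permutation invariant in $x$, $\Theta(\cdot,0)=g$, and $|\Theta(x,t)-\Theta(x,s)|\leq K|\sqrt t-\sqrt s|$ for some constant $K$.
\item[(b)] There is a family of smooth functions $\phi\leq\Theta$ on $\R^n\times(0,\infty)$, bounded in $C^3$ on compact sets, with this property: at each point of $\S_n\times(0,\infty)$, some member satisfies $\phi=\Theta$ and $\partial_t\phi\leq\frac12\partial_\v^2\phi$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:verify}
Let $\Theta$ be a barrier for $\v$. If $h\to0$ and $\ell h^2\to t>0$, then $\liminf\E g(X_\ell)\geq\Theta(x,t)$. Consequently,
\begin{equation}\label{eq:verify}
u^\v_\lambda(x)\geq\int_0^\infty e^{-t}\Theta(x,\lambda t)\,dt\quad\text{for all }\lambda>0.
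\end{equation}
\end{lemma}

\begin{proof}
For $y\in\S_n$ and $s\geq h^2$, set
\[e_h(y,s)=\Theta(y,s)-\tfrac12\Theta(y+h\v,s-h^2)-\tfrac12\Theta(y-h\v,s-h^2).\]
By permutation invariance,
\[\Theta(x,\ell h^2)-\E g(X_\ell)=\sum_{k=0}^{\ell-1}\E\,e_h\big(X_k,(\ell-k)h^2\big).\]
By (a), $e_h(y,s)\leq K(\sqrt s-\sqrt{s-h^2})$ everywhere. By (b) and Taylor's formula, $e_h\leq O(h^3)$ uniformly on compact subsets of $\S_n\times(0,\infty)$.

Fix $\eps,r>0$. The terms with $(\ell-k)h^2\leq\eps$ contribute at most $K\sqrt\eps$ to the sum. Since $\E|X_k|^2\leq|x|^2+nkh^2$, the events $|X_k|>r$ contribute at most $K\sqrt{\ell h^2}\,(|x|^2+n\ell h^2)/r^2$. The rest contributes at most $O(h)$. We send $h\to0$, and then $\eps\to0$ and $r\to\infty$, to obtain the first claim.

For the second, write $N=\lfloor T/\log(1+h^2/\lambda)\rfloor$, where $T$ is a standard exponential variable. Then $Nh^2\to\lambda T$. Since $\E g(X_\ell)\geq g(x)$ for all $\ell$, Fatou's lemma gives \eqref{eq:verify}.
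\end{proof}

\section{Barriers for comb strategies}\label{sec:combs}

By \eqref{eq:hessian}, a direction performs well when it divides the weights $m_i$ evenly. For the function $U$, the leader alone can carry nearly half of the total weight. COMB may then put half of the remaining weight on the leader's side, so that $a$ is close to $\frac34$. Using $U$ itself as a barrier, with time slowed down, would therefore give only the factor $\frac43$. To reach $\frac98$ we allow the leader a larger variance than the other experts. The variances are chosen so that the leader's share of the weight never exceeds a prescribed number $\theta$.

\subsection{Limiting the weight of the leader}

Fix $0<\theta<\frac12$ and put $\sigma=\sqrt{\theta(1-\theta)}$. Let
\[\Gamma=\big\{(A,B):\ \theta A^2+(1-\theta)B^2=\sigma^2,\ \ \theta\leq B\leq A\big\}.\]
This arc of an ellipse joins $(\sigma,\sigma)$ to $(1-\theta,\theta)$. Along it, $A/B$ runs from $1$ to $(1-\theta)/\theta$. Define
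\begin{align}
\phi_{A,B}(x,t)&=\max_{p\in\Delta_n}\Big\{p\cdot x+\sqrt t\Big(AI(p_1)+B\sum_{i\geq2}I(p_i)\Big)\Big\},\label{eq:phi}\\
\Theta(x,t)&=\max_{(A,B)\in\Gamma}\ \max_{p\in\Delta_n}\Big\{p\cdot x+\sqrt t\Big((A-B)\max_iI(p_i)+B\sum_iI(p_i)\Big)\Big\}.\label{eq:Theta}
\end{align}
The function $\Theta$ satisfies Definition \ref{def:barrier} (a). For $(A,B)\in\Gamma$ we have $\phi_{A,B}\leq\Theta$. These functions are smooth jointly in $(x,t,A,B)$ for $t>0$, so they are bounded in $C^3$ on compact sets. Taking $A=B=\sigma$ shows that
\begin{equation}\label{eq:dominates}
\Theta(x,\lambda_\theta t)\geq U(x,t),\qquad\text{where }\lambda_\theta=\frac1{4\theta(1-\theta)}.
\end{equation}

\begin{lemma}\label{lem:residual}
Suppose that
\begin{equation}\label{eq:zeros}
k-s_k\geq\frac\theta{1-\theta}(k-1)\quad\text{for all }k\geq1.
\end{equation}
Let $(x,t)\in\S_n\times(0,\infty)$. There is $(A,B)\in\Gamma$ with $\phi_{A,B}(x,t)=\Theta(x,t)$, for which the maximizer $p$ in \eqref{eq:phi} and the numbers $w_i=I(p_i)$ are nonincreasing in $i$, and for which the following holds. If the residual
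\[R=\partial_t\phi_{A,B}(x,t)-\tfrac12\partial_\v^2\phi_{A,B}(x,t)\]
is positive, then $A=B=\sigma$, the number $a=w\cdot\v/|w|_1$ is less than $\theta$, and
\begin{equation}\label{eq:residual}
R=\frac{1-\theta-a}{2\sigma\sqrt t}\sum_{k\geq1}(\theta k-s_k)(w_k-w_{k+1}).
\end{equation}
Here we set $p_k=w_k=0$ for $k>n$.
\end{lemma}

\begin{proof}
Choose a maximizer $(A,B,p)$ in \eqref{eq:Theta}. Sorting $p$ does not decrease $p\cdot x$ and leaves the other terms unchanged, so we may assume $p_1\geq\dots\geq p_n$. For $i\geq2$ we have $p_i\leq\min\{p_1,1-p_1\}$, so $w_1\geq\dots\geq w_n$. It follows that $\phi_{A,B}(x,t)=\Theta(x,t)$ and that $p$ is the maximizer in \eqref{eq:phi}. The weights in Lemma \ref{lem:hessian} are
\[m_1=\frac{w_1}{A\sqrt t},\qquad m_i=\frac{w_i}{B\sqrt t}\quad(i\geq2).\]

Put $w'=\sum_{i\geq2}w_i$. By subadditivity, $w_1=I(1-p_1)\leq w'$. The pair $(A,B)$ maximizes $Aw_1+Bw'$ over $\Gamma$. Over the whole ellipse, the maximum is at the point of the first quadrant with
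\[\frac AB=\frac{(1-\theta)w_1}{\theta w'}\leq\frac{1-\theta}\theta.\]
If this ratio is at least one, that point belongs to $\Gamma$, and we obtain
\begin{equation}\label{eq:case1}
m_1=\theta|m|_1.
\end{equation}
Otherwise the maximum over $\Gamma$ is at the endpoint $(\sigma,\sigma)$, and we obtain
\begin{equation}\label{eq:case2}
A=B=\sigma,\qquad m_1<\theta|m|_1.
\end{equation}
In both cases,
\[\partial_t\phi_{A,B}=\tfrac12\big(A^2m_1+B^2(|m|_1-m_1)\big)=\tfrac12\theta(1-\theta)|m|_1.\]
With $a=m\cdot\v/|m|_1$, equation \eqref{eq:hessian} now gives
\begin{equation}\label{eq:factored}
R=\tfrac12|m|_1(\theta-a)(1-\theta-a).
\end{equation}

Since $m_2\geq\dots\geq m_n$, summation by parts and \eqref{eq:zeros} give
\[(1-a)|m|_1=\sum_{i\geq2}(1-v_i)m_i\geq\frac\theta{1-\theta}\sum_{i\geq2}m_i\geq\theta|m|_1.\]
So $a\leq1-\theta$, and $R>0$ forces $a<\theta$. This excludes \eqref{eq:case1}, because $v_1=1$. Hence \eqref{eq:case2} holds and $m=w/(\sigma\sqrt t)$. Summing $(\theta-a)|w|_1=\sum_i(\theta-v_i)w_i$ by parts turns \eqref{eq:factored} into \eqref{eq:residual}.
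\end{proof}

\begin{proposition}\label{prop:exact}
If \eqref{eq:zeros} holds and $s_k\geq\theta k$ for all $k$, then $\Theta$ is a barrier for $\v$, and $u\leq u^\v_{\lambda_\theta}$. In particular, $u\leq u^\v_{9/8}$ whenever $k/3\leq s_k\leq(k+1)/2$ for all $k$.
\end{proposition}

\begin{proof}
The sum in \eqref{eq:residual} is nonpositive, so $R\leq0$ everywhere and $\Theta$ is a barrier. Now combine \eqref{eq:verify}, \eqref{eq:dominates} and Lemma \ref{lem:upper}. The last statement is the case $\theta=\frac13$.
\end{proof}

Since COMB has $s_k=\lceil k/2\rceil$, this proves the inequality in Theorem \ref{thm:comb}.

\subsection{Correcting the barrier}

For other densities, rounding can make $s_k$ slightly smaller than $\theta k$. We will see that this matters only when the two leading experts are close. The error can then be absorbed by a small multiple of a barrier for two experts.

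\begin{lemma}\label{lem:correct}
Assume \eqref{eq:zeros}. Suppose there are $\eta\geq0$ and $0<\nu<1$ such that the residual in Lemma \ref{lem:residual} always satisfies
\begin{equation}\label{eq:gaussbound}
R\leq\eta\,\frac{1-\nu}{2\sqrt{2\pi\nu t}}\exp\Big(-\frac{(x_1-x_2)^2}{2\nu t}\Big).
\end{equation}
Then $u-g\leq C(u^\v_{\lambda_\theta}-g)$ and $u\leq u^\v_{C^2\lambda_\theta}$, where $C=1+\eta$.
\end{lemma}

\begin{proof}
Let $Z$ be standard normal, and set
\[\psi_{ij}(x,t)=\E\max\{x_i+\sqrt{\nu t}\,Z,\ x_j\},\qquad\Psi=\max_{i\neq j}\psi_{ij}.\]
The function $\psi_{ij}$ is symmetric and nondecreasing in $(x_i,x_j)$. Hence $\Psi=\psi_{12}$ on $\S_n$. Also $\Psi\geq g$, and $\Psi$ satisfies Definition \ref{def:barrier} (a).

Condition \eqref{eq:zeros} forces $v_2=0$. Therefore
\[\partial_\v^2\psi_{12}=\frac1{\sqrt{2\pi\nu t}}\exp\Big(-\frac{(x_1-x_2)^2}{2\nu t}\Big),\qquad\partial_t\psi_{12}=\frac\nu2\partial_\v^2\psi_{12}.\]
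By \eqref{eq:gaussbound}, the function $\Xi=(\Theta+\eta\Psi)/C$ is a barrier for $\v$, with the family $(\phi_{A,B}+\eta\psi_{12})/C$. By \eqref{eq:dominates} and \eqref{eq:scaling},
\[\Xi(x,\lambda_\theta t)-g(x)\geq\frac{U(x,t)-g(x)}C,\qquad\Xi(x,C^2\lambda_\theta t)\geq U(x,t).\]
Lemmas \ref{lem:upper} and \ref{lem:verify} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
Take
\[\theta=\min\Big\{\rho,\ \frac{1-\rho}{2-\rho}\Big\},\]
so that $\lambda_\theta=\lambda_*(\rho)$. We have $k-s_k\geq(1-\rho)(k-1)$ and $\theta/(1-\theta)\leq1-\rho$, so \eqref{eq:zeros} holds. If $1/\rho$ is an integer, then $s_k=\lceil\rho k\rceil\geq\theta k$, and Proposition \ref{prop:exact} gives the result with $C_\rho=1$.

In the remaining cases $\rho<\frac12$, and we verify \eqref{eq:gaussbound} with constants independent of $n$. Consider a point where $R>0$. Put $q=1-p_1$, $z_i=\Phi^{-1}(p_i)$ and $\zeta=z_1-z_2\geq0$. Since $A=B=\sigma$, Lemma \ref{lem:hessian} and \eqref{eq:I} give
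\begin{equation}\label{eq:gap}
x_1-x_2=\sigma\sqrt t\,\zeta,\qquad\frac{w_2}{w_1}=e^{-(z_2^2-z_1^2)/2}.
\end{equation}

\emph{The general case.} We have $\theta\leq\rho$, $s_1=s_2=1$, and $\rho k-s_k\leq\rho$ for all $k$. So the sum in \eqref{eq:residual} is at most
\[(\rho-1)(w_1-w_2)+(2\rho-1)(w_2-w_3)+\rho w_3=(1-\rho)(w_3+\beta w_2-w_1),\]
where $\beta=\rho/(1-\rho)<1$. It follows that $R\leq1/(\sigma\sqrt t)$ and that
\begin{equation}\label{eq:close}
I(q)=w_1<w_3+\beta w_2.
\end{equation}
Since $p_3\leq p_2$ and $p_2+p_3\leq q$, we have $p_3+\beta p_2\leq\frac12(1+\beta)q$. By Lemma \ref{lem:gauss} (i), the right side of \eqref{eq:close} is then at most $(\frac12(1+\beta)+o(1))I(q)$ as $q\to0$, uniformly in $n$ and $p$. Hence $q\geq q_0$ for some $q_0>0$ depending only on $\rho$. That is, $z_1\leq\Phi^{-1}(1-q_0)$.

Inequality \eqref{eq:close} also gives $w_1<2w_2$, so $z_2^2\leq z_1^2+2\log2$. Therefore
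\[\zeta\leq z_1+|z_1|+\sqrt{2\log2},\]
which is bounded in terms of $\rho$. By \eqref{eq:gap}, inequality \eqref{eq:gaussbound} holds with $\nu=\frac12$ and some $\eta$ depending only on $\rho$.

\emph{The case $\rho=\frac25$.} Here $\theta=\frac38$ and $\sigma=\sqrt{15}/8$. For $k=1,\dots,5$ the numbers $8(\theta k-s_k)$ are $-5,-2,1,-4,-1$, and they drop by one when $k$ increases by five. So only $k=3$ gives a positive term in \eqref{eq:residual}. Also $s_k\geq k/3$ for all $k$, so $a\geq\frac13$ and $1-\theta-a\leq\frac7{24}$. This gives
\begin{equation}\label{eq:five}
0<R\leq\frac7{48\sqrt{15t}}\,(3w_2+3w_3-5w_1).
\end{equation}
By concavity $w_2+w_3\leq2I(q/2)$, so $5I(q)<6I(q/2)$. Lemma \ref{lem:gauss} (i) then shows that $q>\frac12$. Thus $z_2\leq z_1<0$, and $\zeta^2\leq z_2^2-z_1^2$. Using $6r-5\leq r^6$ with $r=w_2/w_1$, we find
\[3w_2+3w_3-5w_1\leq w_1(6r-5)\leq\frac{e^{-3\zeta^2}}{\sqrt{2\pi}}.\]
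By \eqref{eq:gap} and \eqref{eq:five}, inequality \eqref{eq:gaussbound} holds with
\[\nu=\frac{\sigma^2}6=\frac5{128},\qquad\eta=\frac7{48\sqrt{15}}\cdot\frac{2\sqrt\nu}{1-\nu}=\frac7{369}\sqrt{\frac23}<0.0155.\]
In both cases Lemma \ref{lem:correct} completes the proof.
\end{proof}

\begin{remark}
The proof of Lemma \ref{lem:upper} shows that $U$ is a supersolution of the parabolic equation of \cite{DK} for the finite horizon game. The first part of Lemma \ref{lem:verify} concerns a fixed number of rounds. So Theorem \ref{thm:main} (i) also holds for the finite horizon game, with the same constants.
\end{remark}

\section{Sharpness}\label{sec:sharp}

We now estimate $u^\v_\lambda$ from above and $u$ from below at the states $d\e_1=(d,0,\dots,0)$.

\subsection{States with a single leader}

The density of $\v$ carries no information about its first few entries. We therefore use a supersolution in which no single trailing expert has much weight in \eqref{eq:hessian}.

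\begin{lemma}\label{lem:fixed}
Let $\v$ have density $\rho$, and put $b=1-\rho$. Suppose that $\lambda,\mu,\gamma>0$ satisfy
\begin{equation}\label{eq:admissible}
\frac{\lambda\mu^2}2\max\Big\{1,\ b^2+\frac{b(1-b)}\gamma\Big\}<1.
\end{equation}
Then there is a constant $C$ such that, for all $n\geq3$ and $d\geq0$,
\[\limsup_{h\to0}u^\v_{\lambda,h}(d\e_1)-d\leq C\sqrt{\log n}\;n^\gamma e^{-\mu d}.\]
\end{lemma}

\begin{proof}
Let $K>0$, to be chosen below, and let $f(r)=-\gamma r\log r+\frac K2r(1-r)$. Define $F=e^L$, where
\[L(x)=\max_{(r_2,\dots,r_n)\in\Delta_{n-1}}\ \sum_{i\geq2}\big(\mu r_i(x_i-x_1)+f(r_i)\big).\]
Let $r$ be the maximizer, and put $m_i=r_i/(\gamma+Kr_i)$ and $\bar v_i=1-v_i$. All sums below are over $i\geq2$. Since $\partial_\v(x_i-x_1)=-\bar v_i$, Lemma \ref{lem:hessian} gives, on all of $\R^n$,
\[\partial_\v^2F\leq\mu^2QF,\qquad Q=\Big(\sum r_i\bar v_i\Big)^2+\sum m_i(\bar v_i-b)^2.\]
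It also gives $|\partial_\v L|\leq\mu$ and $|\partial_\v r_i|\leq\mu r_i/\gamma$. Along a step of length at most $h$ in the direction $\pm\v$, each $r_i$ and $m_i$ therefore changes by a factor of at most $e^{\mu h/\gamma}$. It follows that
\begin{equation}\label{eq:discreteF}
\nabla_h^2F(x,\v)\leq e^{\mu h(1+2/\gamma)}\mu^2Q(x)F(x).
\end{equation}

We next bound $Q$ on $\S_n$. There the $r_i$ are nonincreasing in $i$, so $1/K\geq m_2\geq\dots\geq m_n$. Put
\[P=\gamma\sum m_i\in[0,1],\qquad S=\sum m_i(\bar v_i-b).\]
For each $\eps>0$ there is $C_\eps$ such that $|\sum_{i=2}^k(\bar v_i-b)|\leq\eps(k-1)+C_\eps$ for all $k$. Summation by parts gives $|S|\leq\eps/\gamma+C_\eps/K$. So $S\to0$ as $K\to\infty$, uniformly in $n$ and $x\in\S_n$. Since $r_i\geq\gamma m_i$ and $\bar v_i\in\{0,1\}$,
\[\sum r_i\bar v_i\leq(1-P)+Pb+\gamma S,\qquad\sum m_i(\bar v_i-b)^2=P\,\frac{b(1-b)}\gamma+(1-2b)S.\]
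By convexity of the square,
\[Q\leq(1-P)+P\Big(b^2+\frac{b(1-b)}\gamma\Big)+o(1)\quad\text{as }K\to\infty.\]
In view of \eqref{eq:admissible} and \eqref{eq:discreteF}, we can fix $K$, independent of $n$, so that $F\geq\frac\lambda2\nabla_h^2F(\cdot,\v)$ on $\S_n$ for all small $h$. Equivalently,
\begin{equation}\label{eq:super}
F(x)\geq\frac\lambda{\lambda+h^2}\cdot\frac{F(x+h\v)+F(x-h\v)}2\quad\text{for }x\in\S_n.
\end{equation}

Now let $W=u^\v_{\lambda,h}-g$. If we follow the experts in \eqref{eq:chain} by their original labels, each coordinate is a martingale with increments bounded by $h$. The usual exponential moment bound gives $\E g(X_\ell)\leq g(x)+h\sqrt{2\ell\log n}$. By Jensen's inequality, $W\leq\sqrt{2\lambda\log n}$. Consider
\[G=W-2\sqrt{2\lambda\log n}\,F,\]
which is bounded above, and let $x\in\S_n$. If $x_1-x_2\leq h$, the choice $r_2=1$ shows that $F(x)\geq e^{-\mu h}$. So $G(x)\leq0$ when $h$ is small. If $x_1-x_2>h$, sorting $x\pm h\v$ leaves the first coordinate in place. Then $\nabla_h^2g(x,\v)=0$, and sorting does not change $F$. By \eqref{eq:scheme} and \eqref{eq:super},
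\[G(x)\leq\frac\lambda{\lambda+h^2}\sup_{\S_n}G.\]
Hence $G\leq0$ on $\S_n$. The lemma follows, since $F(d\e_1)\leq e^{K/2}n^\gamma e^{-\mu d}$.
\end{proof}

The optimal adversary is free to adapt the density to the size of the lead. It is enough for our purposes to do so once, at the start of the game.

\begin{lemma}\label{lem:optimal}
We have $u>g$ on $\R^n$. Moreover, let $0<\gamma<\frac12$ and set
\[\mu_\gamma=\sqrt{8\gamma(1-\gamma)},\qquad D_\gamma=\frac{\mu_\gamma}{4(1-2\gamma)},\qquad d=D_\gamma\log n.\]
Then $u(d\e_1)-d\geq n^{\gamma-o(1)}e^{-\mu_\gamma d}$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Put $\beta=1/(2-2\gamma)\in(\frac12,1)$. Let $Z,Z_2,\dots,Z_n$ be independent standard normal variables, and define
\[Y_1=0,\qquad Y_i=\beta Z+\sqrt{\beta(1-\beta)}\,Z_i\quad(i\geq2).\]
The covariance matrix of $Y$ is $\Sigma=\E\,\v\v^T$, where $\v$ is the random binary vector whose first entry is $0$ and whose other entries are independent with mean $\beta$. Let
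\[w(x)=\int_0^\infty e^{-t}\,\E g(x+\sqrt t\,Y)\,dt.\]
The function $w-x_1$ depends only on the differences $x_i-x_1$, in which the Gaussian is nondegenerate. So $w$ is $C^2$, and $w-\frac12\operatorname{tr}(\Sigma\nabla^2w)=g$. The trace is an average of the quantities maximized in \eqref{eq:pde}, so $w$ is a subsolution. Hence $u\geq w>g$, and
\begin{equation}\label{eq:static}
u(d\e_1)-d\geq\int_0^\infty e^{-t}\,\E\Big(\sqrt t\max_{i\geq2}Y_i-d\Big)_+dt.
\end{equation}

Put $\tau=\gamma(1-\gamma)/(1-2\gamma)$ and $\kappa=\gamma^2/(1-2\gamma)$. Direct computation gives
\[\sqrt{2\tau}\,\Big(\beta\sqrt\kappa+\sqrt{\beta(1-\beta)}\Big)=\frac{\sqrt{2\tau}}{2\sqrt{1-2\gamma}}=D_\gamma,\qquad\tau+\kappa=\frac\gamma{1-2\gamma}=\mu_\gamma D_\gamma-\gamma.\]
Fix $\eps>0$. The event $Z\geq\sqrt{2(\kappa+\eps)\log n}$ has probability $n^{-\kappa-\eps-o(1)}$. Independently of $Z$, we have $\max_iZ_i/\sqrt{2\log n}\to1$ in probability. So with probability at least $n^{-\kappa-\eps-o(1)}$,
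\[\sqrt t\max_{i\geq2}Y_i\geq d+1\quad\text{for all }t\geq\tau\log n.\]
By \eqref{eq:static}, $u(d\e_1)-d\geq n^{-\tau-\kappa-\eps-o(1)}$. As $\eps$ is arbitrary, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
Put $b=1-\rho$. We claim that there is $\gamma\in(0,\frac12)$ with
\begin{equation}\label{eq:choice}
4\lambda\gamma(1-\gamma)\max\Big\{1,\ b^2+\frac{b(1-b)}\gamma\Big\}<1.
\end{equation}
The left side tends to $4\lambda b(1-b)$ as $\gamma\to0$. If this limit is less than one, any small $\gamma$ will do. Otherwise $0<b<1$, and $\lambda<\lambda_*(\rho)$ forces $\lambda<(1+b)^2/(4b)$. We then take $\gamma=b/(1+b)$. The maximum in \eqref{eq:choice} equals one, and the left side equals $4\lambda b/(1+b)^2<1$. This proves the claim.

Inequality \eqref{eq:choice} is \eqref{eq:admissible} with $\mu=\mu_\gamma$. Since it is strict, \eqref{eq:admissible} holds for some $\mu>\mu_\gamma$. At $x=(D_\gamma\log n)\e_1$, Lemmas \ref{lem:fixed} and \ref{lem:optimal} give
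\[\frac{u^\v_\lambda(x)-g(x)}{u(x)-g(x)}\leq n^{-(\mu-\mu_\gamma)D_\gamma+o(1)}.\qedhere\]
\end{proof}

Since $\lambda_*(\frac12)=\frac98$, this also completes the proof of Theorem \ref{thm:comb}. For COMB we may take $\gamma=\frac13$, which gives $D_\gamma=1$. So the sharpness of $\frac98$ is seen at the state $(\log n,0,\dots,0)$.

\subsection{COMB without extra rounds}

\begin{proof}[Proof of Theorem \ref{thm:equal}]
For COMB with $\lambda=1$, condition \eqref{eq:admissible} holds with $\gamma=\frac13$ and any $\mu<\sqrt2$. Let $0<\gamma'<\frac12$ and take $\mu=\mu_{\gamma'}$. By Lemmas \ref{lem:fixed} and \ref{lem:optimal}, the ratio in the theorem is at most $n^{1/3-\gamma'+o(1)}$ at $x=(D_{\gamma'}\log n)\e_1$. Letting $\gamma'\to\frac12$ gives the upper bound.

For the lower bound, fix $\kappa>\frac16$ and put $\eps=n^{-\kappa}$. Let $\Theta$ be given by \eqref{eq:Theta} with $\theta=\frac13$. It is a barrier for COMB by Proposition \ref{prop:exact}. By Lemmas \ref{lem:upper} and \ref{lem:verify}, it suffices to show for large $n$ that
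\begin{equation}\label{eq:goal}
\Theta(x,t)-g(x)\geq\eps\big(U(x,t)-g(x)\big)\quad\text{for all }x\in\S_n,\ t>0.
\end{equation}

Let $p$ be the maximizer in \eqref{eq:U}. With $J(s)=I(s)/s$, put
\[q=1-p_1,\qquad r_i=\frac{p_i}q,\qquad\alpha=J(q),\qquad\beta=\sum_{i\geq2}r_iJ(p_i),\qquad\ell=\tfrac13\log n.\]
Then
\begin{equation}\label{eq:Uexcess}
U(x,t)-g(x)=p\cdot x-x_1+\sqrt t\,q\,\frac{\alpha+\beta}2.
\end{equation}
By Jensen's inequality and Lemma \ref{lem:gauss} (ii),
\[\beta^2\leq\sum_{i\geq2}r_iJ(r_iq)^2\leq\alpha^2+2\sum_{i\geq2}r_i\log\frac1{r_i}\leq\alpha^2+6\ell.\]
The same lemma shows that, for large $n$, we have $J(\eps s)^2\geq J(s)^2+\ell$ for all $s\in(0,1)$. Put $\alpha'=\sqrt{\alpha^2+\ell}$ and $\beta'=\sqrt{\beta^2+\ell}$. We test \eqref{eq:phi} with $(A,B)=(\frac23,\frac13)\in\Gamma$ and the vector $(1-\eps)\e_1+\eps p$. Since $y\mapsto\sqrt{y^2+\ell}$ is convex, this gives
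\[\Theta(x,t)-g(x)\geq\eps\Big(p\cdot x-x_1+\sqrt t\,q\,\frac{2\alpha'+\beta'}3\Big).\]
Finally, $|\alpha'-\beta'|\leq|\alpha-\beta|$ and $6\ell\geq\beta^2-\alpha^2$, so
\begin{align*}
\Big(\frac{2\alpha'+\beta'}3\Big)^2&=\frac{2\alpha^2+\beta^2}3+\ell-\frac29(\alpha'-\beta')^2\\
&\geq\frac{\alpha^2+\beta^2}2-\frac14(\alpha-\beta)^2=\Big(\frac{\alpha+\beta}2\Big)^2.
\end{align*}
Comparison with \eqref{eq:Uexcess} proves \eqref{eq:goal}.
\end{proof}

\section{Conclusion and future work}

We have shown that one extra round for every eight makes up for the suboptimality of COMB, at every state and for any number of experts, and that no smaller proportion does. Other fixed patterns do better. Up to a bounded factor in the additional regret, the best density of teeth is $(3-\sqrt5)/2$.

Two questions remain besides the open problem in Section \ref{sec:main}. The first is whether a sequence whose proportion of ones oscillates with the rank can do better than the golden density. The second concerns the numerical method of \cite{CDM}, whose stencil grows exponentially with $n$. Our results describe what is lost when the stencil is reduced to one direction. It would be useful to know how the best horizon factor behaves for stencils with $k$ directions, where $k$ does not depend on $n$.

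\appendix

\section{The Gaussian isoperimetric function}\label{sec:gauss}

\begin{lemma}\label{lem:gauss}
The following hold.
\begin{enumerate}
\item[\rm(i)] As $q\to0$, we have $I(\alpha q)/I(q)\to\alpha$ uniformly in $\alpha\in[0,1]$. Also $5I(q)\geq6I(q/2)$ for $0<q\leq\frac12$.
\item[\rm(ii)] Let $J(p)=I(p)/p$. For $p\in(0,1)$ and $\eps\in(0,1]$,
\[(2-o(1))\log\frac1\eps\leq J(\eps p)^2-J(p)^2\leq2\log\frac1\eps,\]
where $o(1)\to0$ as $\eps\to0$, uniformly in $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p=1-\Phi(z)$, so that $I(p)=\Phi'(z)$ and $I'(p)=z$.

(i) For $p<\frac12$ we have $z>0$ and
\[H(p):=\frac{pI'(p)}{I(p)}=\int_0^\infty e^{-s-s^2/(2z^2)}\,ds.\]
This increases to $1$ as $p$ decreases to $0$. For $0<\alpha\leq1$ and $q\leq\frac12$,
\[\log\frac{I(q)}{I(\alpha q)}=\int_\alpha^1H(sq)\,\frac{ds}s.\]
This gives the limit for each $\alpha$. The convergence is uniform, because the functions are monotone in $\alpha$ and the limit is continuous. The same formula shows that $I(q)/I(q/2)$ is nonincreasing on $(0,\frac12]$. Since $\Phi^{-1}(\frac34)=0.674\ldots>\frac23$, its value at $q=\frac12$ exceeds $e^{2/9}>\frac65$.

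(ii) For a standard normal $Z$ we have $J(p)=\E[Z\mid Z>z]$, and
\[-p\,\frac d{dp}J(p)^2=2J(p)\big(J(p)-z\big)=2\big(1-\operatorname{Var}(Z\mid Z>z)\big).\]
This lies in $(0,2)$ and tends to $2$ as $p\to0$. We integrate it over $[\eps p,p]$ with respect to $ds/s$, which gives the upper bound. For any fixed $p_0>0$, the part of this interval above $p_0$ has measure at most $\log(1/p_0)$. This gives the lower bound.
\end{proof}

\end{document}
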